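# Near-Chebyshev rates for a conjugate gradient method whose memory acts only after an overshoot

Claude

*Autonomous unpublished manuscript*

## Abstract

The spectral conjugate gradient method of Rong, Su and Gao uses its previous direction only after a step has passed the minimum along the line, and it always searches within 45° of the negative gradient. We show that this weak memory can accelerate convergence. Take strictly convex quadratics with condition number at most $\kappa$, and starting points whose error has at least a fixed fraction of its norm in the leading eigenspace. For every $p\in(0,2)$, suitable constant parameters and the longest Armijo step give relative objective error $(1+o(1))(1-p/\sqrt\kappa)^{2k}$ after $k$ steps. Here $\kappa\to\infty$, uniformly in $k$ and in the dimension. The range $p<2$ is optimal among Krylov methods. The proof rests on two first integrals of the billiard in an ellipsoid. We also prove a local result without backtracking, for $C^2$ functions whose Hessian at the minimizer is positive definite with a simple largest eigenvalue.

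**Mathematics Subject Classification:** 90C30, 65K05, 37C83

**Keywords:** unconstrained optimization, conjugate gradient method, Armijo line search, Chebyshev rate, integrable billiard

## 1 Introduction

We study the problem

$$\min f(x),\qquad x\in R^n, \tag{1}$$

for a smooth function $f$, and write $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$. A conjugate gradient method moves along a combination $d_k$ of $-g_k$ and $\beta_kd_{k-1}$. Rong, Su and Gao [1] build on the memory gradient parameter of Narushima and Yabe [2], and take

$$\beta_k=\begin{cases}0,& g_k^Td_{k-1}\le 0,\\[2pt] \dfrac{\|g_k\|^2}{g_k^Td_{k-1}+\|g_k\|\|d_{k-1}\|},& g_k^Td_{k-1}>0.\end{cases} \tag{2}$$

They combine it with a spectral scaling, a trial step of the type used in [3], and the nonmonotone rule of Yu and Pu [4]. A related method appears in [5].

These papers address global convergence. The general theory of gradient-related directions adds linear convergence on strongly convex problems [6], but with a factor no better than $1-O(1/\kappa)$, where $\kappa$ is the condition number. Linear conjugate gradients and the heavy ball method [7] reach the Chebyshev factor

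$$r_*=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$$

on quadratics. The parameter (2) seems unlikely to share this property. It vanishes under exact line search, and the resulting directions stay within $45^\circ$ of $-g_k$. Moreover, as Section 2 shows, the spectral scaling cancels from the iteration.

This leads us to ask whether the memory term (2) can change the order of the convergence rate. We prove that it can.

- Theorem 3.1 concerns quadratics and the longest Armijo step. Fix $p\in(0,2)$, and let the initial error have at least a fixed fraction of its norm in the leading eigenspace. With parameters chosen from $p$ and $\kappa$, the method converges with factor $1-p/\sqrt\kappa$ once $\kappa$ is large. The estimate holds at every iteration and in every dimension.
- In a fixed dimension, this covers a random starting direction with probability tending to one as $\kappa\to\infty$ (Corollary 3.1).
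- Theorem 3.2 concerns $C^2$ functions near a nondegenerate minimizer whose Hessian has a simple largest eigenvalue. For every $\kappa>1$, every factor in $(r_*,1)$ is attained from an open set of starting points, with all trial steps accepted.

We know of no earlier bound of order $\sqrt\kappa$ for this direction. Our threshold on $\kappa$ is not explicit, and we make no claim for initial errors nearly orthogonal to the leading eigenspace.

The reason for the acceleration is geometric. Near the limiting parameter values, the iterates bounce inside a level ellipsoid like a slightly inelastic billiard ball. The ball settles on the shortest axis, and its transverse motion then follows a heavy ball recursion. The first integrals of the elastic billiard are classical [8, 9], and we adapt two of them. Billiards whose reflections contract towards the normal are studied in [10], and billiard-like bounces are used for optimization in [11].

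Section 2 states the algorithm and derives its reflection law. Section 3 proves the rates.

## 2 The method and its reflection law

**Algorithm 2.1** ([1])

**Step 0.** Choose $x_0$, $\mu\in(\frac12,1]$, $\gamma\in(0,1)$, $\delta>0$, $0<\sigma_1<\sigma_2<1$, $\theta_0>0$ and an integer $M\ge1$. Put $k=0$.

**Step 1.** Stop if $g_k=0$.

**Step 2.** Put $d_k=\theta_k(-\mu g_k+(1-\mu)\beta_kd_{k-1})$, with $\beta_k$ from (2) and no memory term when $k=0$.

**Step 3.** Put $\alpha=-\delta g_k^Td_k/\|d_k\|^2$. Replace $\alpha$ by a number in $[\sigma_1\alpha,\sigma_2\alpha]$ until

$$f(x_k+\alpha d_k)\le\max\{f_k,\tilde f_k\}+\gamma\alpha g_k^Td_k, \tag{3}$$

where $\tilde f_k$ is a convex combination of the last $\min\{k+1,M\}$ function values.

**Step 4.** Put $x_{k+1}=x_k+\alpha d_k$, let $\theta_{k+1}>0$ be the safeguarded Barzilai–Borwein step, increase $k$ and return to Step 1.

Write
$$u_k=d_k/\|d_k\|,\qquad h_k=-g_k/\|g_k\|,\qquad K_k=-g_k^Tu_k.$$
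The vector $\beta_kd_{k-1}$ depends on $d_{k-1}$ only through $u_{k-1}$, and the trial step is $\delta K_ku_k$. Hence the numbers $\theta_k$ have no effect on the possible runs.

On a quadratic with Hessian $A\succ0$, put $R_k=u_k^TAu_k$. For $M=1$, the longest step that passes (3) is

$$x_{k+1}=x_k+2(1-\gamma)\frac{K_k}{R_k}u_k. \tag{4}$$

This is a run of Algorithm 2.1 whenever $\gamma\le\frac12$, $\delta\ge2/(\sigma_2\lambda_{\min}(A))$ and $\sigma_1\le1/(\delta\lambda_{\max}(A))$. Indeed, the trial step is then rejected, its function value determines $R_k$, and (4) is an admissible replacement.

We use the parameters
$$\rho=\frac{1-\mu}{\mu},\qquad \omega=\frac{\rho}{2-\rho}=\frac{1-\mu}{3\mu-1}.$$
As $\mu$ ranges over $(\frac12,1]$, $\omega$ ranges over $[0,1)$. Let $\Pi_k$ be the orthogonal projector onto $g_k^\perp$. When $g_k^Tu_{k-1}>0$, define
$$\cos\psi_k=-h_k^Tu_{k-1},\qquad \cos\phi_k=h_k^Tu_k,\qquad S_k=\sin^2\psi_k,\qquad c_k=\frac{\cos\psi_k}{\cos\phi_k}.$$
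Thus $\psi_k$ and $\phi_k$ are the angles of incidence and reflection at the level surface. We put $\phi_0=0$.

**Lemma 2.1** If $g_k^Tu_{k-1}>0$, then $\phi_k<\pi/4$ and

$$\Pi_ku_k=b_k\Pi_ku_{k-1},\qquad \tan\phi_k=\tau_k\tan\psi_k,\qquad \tau_k=b_kc_k=\frac{\rho\cos\psi_k}{1+(1-\rho)\cos\psi_k}. \tag{5}$$

If also $\omega^2\ge\frac12$, then

$$\omega(1-S_k)\le\tau_k\le b_k\le\omega, \tag{6}$$

$$1-c_k^2=(1-\tau_k^2)S_k\ge(1-\omega^2)S_k+\tfrac14S_k^2. \tag{7}$$

Proof: Put $t=\cos\psi_k$. The direction $d_k$ is a positive multiple of $h_k+\rho u_{k-1}/(1+t)$, and therefore of
$$(1+(1-\rho)t)h_k+\rho\Pi_ku_{k-1}.$$
This gives (5) and $\tan\phi_k\le\rho<1$. It also gives $c_k^2=t^2+\tau_k^2S_k\le1$, so $\tau_k\le b_k$.

We have $\tau_k=\omega t/m$, where $m=(1+(1-\rho)t)/(2-\rho)$ satisfies $\sqrt t\le(1+t)/2\le m\le1$. Therefore
$$\tau_k\ge\omega t\ge\omega(1-S_k),\qquad \tau_k^2\le\omega^2t\le\omega^2(1-S_k/2),$$
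and (7) follows. Finally,
$$b_k^{-2}=\rho^{-2}(1+(1-\rho)t)^2+1-t^2$$
is concave in $t$, because $\rho\ge\frac12$. It equals $\omega^{-2}$ at $t=1$ and is at least $2\ge\omega^{-2}$ at $t=0$. Hence $b_k\le\omega$. ∎

## 3 The rate of convergence of the algorithm

Fix $\zeta\in(0,1)$ and numbers $0<p<q$ with $p+q<4$. For example, $q=2$ is allowed with every $p\in(0,2)$.

**Assumption 3.1**

A: $f(x)=\frac12(x-x^*)^TA(x-x^*)$, where $A$ is symmetric, has largest eigenvalue $L>0$, and satisfies $A\succeq(L/\kappa)I$.

B: The projection of $x_0-x^*\ne0$ onto the eigenspace of $L$ has norm at least $\zeta\|x_0-x^*\|$.

C: The steps are given by (4), and $\gamma,\mu$ are chosen so that
$$r:=1-2\gamma=1-\frac p{\sqrt\kappa},\qquad \omega=1-\frac q{\sqrt\kappa}.$$

Assumption 3.1 is in force through Corollary 3.1, and $\kappa$ is large. Put $\eta=1-r$. The symbols $O$ and $o$ refer to $\kappa\to\infty$ and are uniform in $n$, $A$, $x_0$ and the iteration index. They may depend on $p,q,\zeta$ and on the fixed numbers $\varepsilon,T$ introduced below.

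We normalize $x^*=0$ and $L=1$. The run stays in the Krylov space of $x_0$. After restricting to that space, we may assume that the eigenvalue $1$ is simple, with unit eigenvector $e$. Write $\bar y=e^Ty$ for any vector $y$, and note that $\bar g_k=\bar x_k$. Define
$$D_k=\frac1{R_k}-1,\qquad E_k=\frac{2f_k}{K_k^2}-1,\qquad E_k^-=\frac{2f_k}{r^2K_{k-1}^2}-1\quad(k\ge1).$$

By (4),

$$x_{k+1}=x_k+(1+r)(1+D_k)K_ku_k,\qquad 2f_{k+1}=2f_k-(1-r^2)(1+D_k)K_k^2, \tag{8}$$

and $g_{k+1}^Tu_k=rK_k>0$. So the run is infinite, and Lemma 2.1 applies for all $k\ge1$.

The inequalities $K_k^2\le2f_kR_k$ and $\|g_k\|^2\le2f_k$ give
$$0\le D_k\le E_k,\qquad \tan^2\phi_k\le E_k,\qquad S_k\le\tan^2\psi_k\le E_k^-.$$
Consequently

$$K_{k+1}=\frac{rK_k}{c_{k+1}}\ge rK_k,\qquad r^2\le\frac{f_{k+1}}{f_k}\le r^2+(1-r^2)E_k. \tag{9}$$

Assumption B gives $K_0\ge\zeta\|x_0\|$, $\bar x_0^2\ge2\zeta^2f_0$ and $E_0\le\zeta^{-2}$.

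In view of (9), our task is to make $E_k$ small and keep it small. The first lemma contains the two billiard integrals.

**Lemma 3.1** For all $k$,

$$\|x_k\|\le\|x_0\|,\qquad 2f_k\,u_k^TA^{-1}u_k\le\|x_0\|^2. \tag{10}$$

Moreover, there are numbers $F_k\le\bar x_k^2$ with $F_0=\bar x_0^2$ and

$$F_{k+1}\ge F_k-2(f_k-f_{k+1}), \tag{11}$$

$$F_{k+1}\ge r^2F_k-(1-r^2)r^2K_k^2(2\tan\psi_{k+1}+D_k). \tag{12}$$

Proof: For a unit vector $u$, put
$$J(x,u)=\|x\|^2-(x^Tu)^2+2f(x)\,u^TA^{-1}u.$$
The quantity $\|x\|^2-(x^Tu)^2$ is nonnegative and constant along the line $x+tu$. Hence $J(x_{k+1},u_k)\le J(x_k,u_k)$.

By Cauchy–Schwarz, $J-\|x\|^2$ is a positive semidefinite quadratic form in $u$ that vanishes at $u=Ax$. By (5), replacing $u_k$ with $u_{k+1}$ at $x_{k+1}$ multiplies this form by $b_{k+1}^2\le1$. Thus $J(x_k,u_k)\le J(x_0,u_0)=\|x_0\|^2$, which proves (10).

Next, let superscripts denote eigencoordinates, and sum over the eigenvalues $\lambda_j<1$. Put
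$$F(x,u)=2f(x)\bar u^2-\sum_j\frac{\lambda_j(\bar xu^j-x^j\bar u)^2}{1-\lambda_j}=\bar x^2-\sum_j\frac{(\bar xu^j-\lambda_jx^j\bar u)^2}{1-\lambda_j}.$$
The two expressions agree for unit $u$, because the second summand minus the first is $\bar x^2(u^j)^2-\lambda_j(x^j)^2\bar u^2$. Let $F_k=F(x_k,u_k)$ and $F^-=F(x_{k+1},u_k)$.

The first sum is constant along the line $x+tu$, so
$$F^-=F_k-2(f_k-f_{k+1})\bar u_k^2.$$
The second sum is a positive semidefinite form in $u$ that vanishes at $u=Ax$. Hence $F_0=\bar x_0^2$, $F_k\le\bar x_k^2$, and, since $b_{k+1}\le\omega\le r$,
$$F_{k+1}=F^-+(1-b_{k+1}^2)(\bar x_{k+1}^2-F^-)\ge\max\{F^-,\ r^2F^-+(1-r^2)\bar x_{k+1}^2\}.$$
This proves (11). We can write $g_{k+1}=rK_k(u_k+w)$ with $\|w\|=\tan\psi_{k+1}$. Therefore $\bar x_{k+1}^2\ge r^2K_k^2(\bar u_k^2-2\tan\psi_{k+1})$, and (12) follows from (8). ∎

For $k\ge1$, define
$$Q_k=-\frac{x_k^T\Pi_ku_{k-1}}{rK_{k-1}},\qquad Z_k=\frac{\|g_k\|\,e^T\Pi_ku_{k-1}}{\bar x_k\cos\psi_k},$$
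the latter when $\bar x_k\neq0$.

**Lemma 3.2** For $k\ge0$,

$$E_{k+1}^-=E_k+(r^{-2}-1)(E_k-D_k),\qquad E_{k+1}=E_{k+1}^--(1+E_{k+1}^-)(1-c_{k+1}^2). \tag{13}$$

In particular, $E_{k+1}\le E^-_{k+1}\le r^{-2}E_k$ and

$$E_{k+1}\le E_k+(r^{-2}-1)(E_k-D_k)-(1-\omega^2)S_{k+1}-\tfrac14S_{k+1}^2. \tag{14}$$

For $k\ge1$,

$$(1+r)(E_k-D_k)\le(1+E_k^-)S_k+r(1+E_{k+1}^-)S_{k+1}+rQ_{k+1}-\tau_kQ_k. \tag{15}$$

If in addition $\bar x_i^2\ge\frac12\zeta^2\|g_i\|^2$ and $S_i\le\zeta^2/16$ for $i=k,k+1$, then $|Z_i|\le2\sqrt{S_i}/\zeta$ and

$$(1+r)D_k\le\tau_kZ_k-rZ_{k+1}+C_\zeta(S_k+S_{k+1}), \tag{16}$$

where $C_\zeta$ depends only on $\zeta$.

Proof: The identities (13) follow from (8) and (9). Then (7) gives (14).

Put $W_k=2f_k/\|g_k\|^2=(1+E_k)\cos^2\phi_k=(1+E_k^-)(1-S_k)$. Splitting $u_{k-1}$ and $u_k$ along $g_k$ and $g_k^\perp$, we obtain
$$x_k^Tu_{k-1}=rK_{k-1}(W_k-Q_k),\qquad x_k^Tu_k=-K_k(W_k+\tau_kQ_k).$$
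The inner product of the first equation in (8) with $u_k$ therefore gives
$$(1+r)(1+D_k)=r(W_{k+1}-Q_{k+1})+W_k+\tau_kQ_k.$$
Since $\phi_k\le\psi_k$, $E_k\le E_k^-$ and $E_k\le E_{k+1}^-$, we have
$$W_k\ge1+E_k-(1+E_k^-)S_k,\qquad W_{k+1}\ge1+E_k-(1+E_{k+1}^-)S_{k+1}.$$
This proves (15).

Under the last hypotheses, $|Z_i|\le\sqrt2\tan\psi_i/\zeta\le2\sqrt{S_i}/\zeta\le\frac12$. The same splitting gives
$$\bar u_k=\frac{\bar x_{k+1}\cos\psi_{k+1}}{\|g_{k+1}\|}(1+Z_{k+1})=-\frac{\bar x_k\cos\phi_k}{\|g_k\|}(1-\tau_kZ_k)\ne0.$$
Take the $e$-component of the first equation in (8) and divide it by $K_k\bar u_k$. The result is
$$(1+r)(1+D_k)=\frac{r}{(1+Z_{k+1})\cos^2\psi_{k+1}}+\frac1{(1-\tau_kZ_k)\cos^2\phi_k}.$$
Expanding the two fractions proves (16). ∎

**Lemma 3.3** There is an index $1\le k_1\le\lceil\eta^{-1/2}\rceil$ with the following property. For every fixed $T>0$ and all $k\le T/\eta$,

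$$f_k\le(1+o(1))r^{2k}f_0,\qquad \bar x_k^2\ge\tfrac12\zeta^2\|g_k\|^2,\qquad |Q_k|=O(\sqrt{S_k})\quad(k\ge1), \tag{17}$$

and $E_k=O(\eta^{1/8})$ whenever $k_1\le k\le T/\eta$.

Proof: For $k\le T/\eta$ we have $r^{-k}=O(1)$. Thus $E_k$ and $E_k^-$ are $O(1)$. By (9) and (10),
$$|Q_k|\le\frac{\sqrt{S_k}\,\|x_0\|}{r^kK_0}=O(\sqrt{S_k}).$$

Let $N=\lceil\eta^{-1/2}\rceil$. For $k\le N+1$, (9) gives $f_k=(1-o(1))f_0$, and then (11) gives $F_k\ge(\zeta^2-o(1))2f_0$. So (17) holds for these $k$.

Summing (14) yields $\sum_{k=1}^{N+1}S_k^2=O(1)$. Hence some $k_1\le N$ satisfies $S_{k_1}+S_{k_1+1}=O(\eta^{1/4})$. At this index, (16) gives $D_{k_1}=O(\eta^{1/8})$, and (15) gives $E_{k_1}=O(\eta^{1/8})$. Since $E_{k+1}\le r^{-2}E_k$, the same bound holds for $k_1\le k\le T/\eta$.

Multiplying the upper bounds in (9) now proves the first part of (17). Divide (12) by $r^{2k+2}$ and sum from $k_1$. There are $O(1/\eta)$ error terms, each of size $O(\eta^{1+1/16}f_0)$. Hence
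$$r^{-2k}F_k\ge(\zeta^2-o(1))2f_0.$$
Since $\bar x_k^2\ge F_k$ and $\|g_k\|^2\le2f_k$, the second part of (17) follows. ∎

**Lemma 3.4** For every $\varepsilon\in(0,1]$ there is $T=T(\varepsilon,\zeta)$ such that, for large $\kappa$, some $k_2\in(k_1,T/\eta]$ satisfies $E_{k_2}<\varepsilon\eta$ and $E^-_{k_2}\le2\varepsilon\eta$.

Proof: Put $a=1/(2+4C_\zeta)$ and $T=17/(a^2\varepsilon)$. For $k_1\le k<T/\eta$, Lemma 3.3 and (6), (7), (13) give

$$E_{k+1}^-=(1+O(\eta))E_k,\qquad E_{k+1}=(1+O(\eta+E_k))E_k. \tag{18}$$

So it suffices to find $k_2$ with $E_{k_2}<\varepsilon\eta$. Suppose instead that $E_k\ge\varepsilon\eta$ throughout $(k_1,T/\eta]$.

Consider a block $j\le k\le j+N$ in this interval, where $E=E_j$ and $N=\lceil E^{-3/4}\rceil$. We have $E=o(1)$, $\eta=O(E)$ and $NE\sim E^{1/4}$. By (18), $E_k=(1+o(1))E$ on the block. By (6), (17) and Lemma 3.2, we also have there
$$S_k=O(E),\qquad r-\tau_k=O(E),\qquad |Q_k|+|Z_k|=O(\sqrt E).$$

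Put $\Sigma=\sum_{k=j+1}^{j+N}S_k$, and sum (15) and (16) over $j\le k<j+N$. The terms in $Q$ and $Z$ telescope, leaving $O(\sqrt E+NE^{3/2})=o(NE)$. Thus

$$\sum(E_k-D_k)\le\Sigma+o(NE),\qquad \sum D_k\le2C_\zeta\Sigma+o(NE). \tag{19}$$

Adding these inequalities gives $\Sigma\ge aNE$. By Cauchy–Schwarz, $\sum S_{k+1}^2\ge a^2NE^2$.

Because $p<q$, we have $r^{-2}-1\le1-\omega^2$ for large $\kappa$. Summing (14) and using the first inequality in (19), we obtain
$$E_{j+N}\le E+o(\eta NE)-\tfrac14a^2NE^2\le E-\tfrac18a^2NE^2.$$
Hence $1/E_{j+N}\ge1/E_j+a^2N/8$.

Each block has length $o(1/\eta)$. So consecutive blocks starting at $k_1+1$ cover at least $T/(2\eta)$ steps of the interval. At their end,
$$\frac1{E_k}\ge\frac{a^2T}{16\eta}>\frac1{\varepsilon\eta},$$
a contradiction. ∎

Put $\xi_k=x_k/K_k$, and let $\xi_k^{\rm lo}$ be its component on the eigenvalues $\lambda\le\frac12$.

**Lemma 3.5** There are $\varepsilon\in(0,1]$ and $a_0,C_0>0$, depending only on $p,q$, with the following property for large $\kappa$. If $E_k\le2\varepsilon\eta$ for $j\le k<N$, then
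$$\|\xi_k^{\rm lo}\|\le C_0(1-a_0\eta)^{k-j}\|x_0\|/K_j\qquad(j\le k\le N).$$

Proof: Fix an eigenvalue $\lambda=s^2\in[1/\kappa,\frac12]$. Let $y_k$ be $s$ times the corresponding coordinate of $\xi_k$, and let $v_k$ be that coordinate of $u_k$. By (5), (8) and (9),
$$y_{k+1}=\frac{c_{k+1}}r\big(y_k+(1+r)(1+D_k)sv_k\big),\qquad v_{k+1}=b_{k+1}v_k-(1+\tau_{k+1})\cos^2\phi_{k+1}\,s\,y_{k+1}.$$
For $j\le k<N$ we have $D_k,S_{k+1}\le3\varepsilon\eta$. By (6) and (7), the matrix of this step is within an absolute constant times $\varepsilon\eta$ of
$$B=\begin{pmatrix}1/r&(1+r)s/r\\-(1+\omega)s/r&\omega-(1+\omega)(1+r)s^2/r\end{pmatrix},\qquad\det B=\frac\omega r.$$

For $z=(y,v)^T$, define
$$\mathcal N(z)=\frac{\det(Bz,z)}s=\frac{1+\omega}ry^2+\frac{B_{11}-B_{22}}syv+\frac{1+r}rv^2.$$
The outer coefficients tend to $2$. The middle coefficient is
$$(1+o(1))\Big(\frac{p+q}{s\sqrt\kappa}+4s\Big).$$
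The expression in parentheses is convex in $s$, so on our range it is at most $\max\{p+q,2\sqrt2\}+o(1)$. This maximum is less than $4$. Hence $\sqrt{\mathcal N}$ is a norm equivalent to the Euclidean norm, with constants depending only on $p,q$.

We have $\mathcal N(Bz)=(\omega/r)\mathcal N(z)$ and
$$\sqrt{\omega/r}=1-\Big(\frac{q-p}{2p}+o(1)\Big)\eta.$$
For small enough $\varepsilon$, each actual step therefore contracts $\sqrt{\mathcal N}$ by a factor $1-a_0\eta$. Divide the squared estimates by $\lambda$ and sum over the eigenvalues $\lambda\le\frac12$. This bounds $\|\xi_k^{\rm lo}\|^2$ by a constant times
$$(1-a_0\eta)^{2(k-j)}\big(\|\xi_j\|^2+u_j^TA^{-1}u_j\big).$$
By (10) and $K_j^2\le2f_j$, each term in the last parentheses is at most $\|x_0\|^2/K_j^2$. ∎

**Theorem 3.1** Under Assumption 3.1, as $\kappa\to\infty$,
$$r^{2k}\le\frac{f(x_k)-f(x^*)}{f(x_0)-f(x^*)}\le(1+o(1))r^{2k},\qquad \|x_k-x^*\|\le O(1)\,r^k\|x_0-x^*\|$$
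for all $k\ge0$, where $r=1-p/\sqrt\kappa$. The terms $o(1)$ and $O(1)$ depend only on $\kappa,p,q,\zeta$.

Proof: The lower bound follows from (9). Take $\varepsilon$ from Lemma 3.5, and then $T$ and $k_2$ from Lemma 3.4. For $k\le k_2$, the upper bounds follow from (17) and (10). Note also that $\|x_0\|/K_{k_2}=O(1)$, by (9).

We prove by induction that $E_k\le2\varepsilon\eta$ for all $k\ge k_2$. Suppose that this holds for $k_2\le k<N$. Then $E_k$, $E_k^-$ and $S_k$ are at most $3\varepsilon\eta$ for $k_2\le k\le N$.

The component of $\xi_k$ on the eigenvalues above $\frac12$ has squared norm at most $2(1+E_k)$. Together with Lemma 3.5, this gives

$$\|\xi_k\|=O(1),\qquad |Q_k|=O(\sqrt\eta)\quad(k_2\le k\le N),\qquad \sum_{k=k_2}^N\|\xi_k^{\rm lo}\|=O(1/\eta). \tag{20}$$

We need a sharper bound on $Q_k$. The components of $g_k$ and $g_{k+1}$ orthogonal to $u_k$ have norms $K_k\tan\phi_k$ and $rK_k\tan\psi_{k+1}$. Their difference is $\|x_{k+1}-x_k\|(A-R_kI)u_k$, and $\|x_{k+1}-x_k\|\ge K_k$. Hence
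$$\|(A-R_kI)u_k\|\le\tan\phi_k+\tan\psi_{k+1}.$$
Since $\|A\xi_k+u_k\|=\tan\phi_k$ and $\|A-R_kI\|\le1$, it follows that
$$\|(A-R_kI)A\xi_k\|\le2\tan\phi_k+\tan\psi_{k+1}.$$
Now $\Pi_kA\xi_k=0$, so
$$R_k\|\Pi_k\xi_k\|\le\|(A-R_kI)\xi_k\|\le\|\xi_k^{\rm lo}\|+2\|(A-R_kI)A\xi_k\|.$$
Using $|Q_k|\le\sqrt{S_k}\,\|\Pi_k\xi_k\|/c_k$, we conclude that

$$|Q_k|=O\big(S_k+S_{k+1}+\sqrt\eta\,\|\xi_k^{\rm lo}\|\big)\qquad(k_2\le k<N). \tag{21}$$

Since $r^{-2}-1=(1+r)\eta/r^2$, inserting (15) into (14) gives
$$E_{k+1}-E_k\le\frac\eta{r^2}\Big[(1+3\varepsilon\eta)(S_k+rS_{k+1})+rQ_{k+1}-\tau_kQ_k\Big]-(1-\omega^2)S_{k+1}.$$
Sum this over $k_2\le k<N$, and put $\Sigma=\sum_{k=k_2+1}^NS_k$. We have $r-\tau_k=O(\eta)$. So by (20) and (21),
$$\sum(rQ_{k+1}-\tau_kQ_k)=rQ_N-rQ_{k_2}+\sum(r-\tau_k)Q_k=O(\sqrt\eta+\eta\Sigma).$$
Since $1-\omega^2=(2q/p+o(1))\eta$, we obtain
$$E_N+\Big(\frac qp-1\Big)\eta\Sigma\le E_{k_2}+O(\eta^{3/2})\le2\varepsilon\eta.$$
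The constants do not depend on $N$. This completes the induction and also shows that $\sum_{k>k_2}S_k=O(1)$.

For $k>k_2$, (6) and (7) give $1-c_k^2=O(\eta S_k)$. Hence $\prod_{k>k_2}c_k^2=1-O(\eta)$. By (9),
$$2f_k=(1+E_k)K_k^2\le(1+O(\eta))\,r^{2(k-k_2)}\,2f_{k_2}\qquad(k\ge k_2).$$
With (17), this proves the bound on $f_k$. Finally, (20) gives $\|x_k\|=O(K_k)=O(\sqrt{f_k})$, and $2f_0\le\|x_0\|^2$. ∎

**Corollary 3.1** Fix $n$ and $\epsilon>0$. Suppose that parts A and C of Assumption 3.1 hold, and that the direction of $x_0-x^*$ is uniformly distributed. With probability tending to one as $\kappa\to\infty$, uniformly in $A$,
$$f(x_k)-f(x^*)\le(1+\epsilon)\Big(1-\frac p{\sqrt\kappa}\Big)^{2k}\big(f(x_0)-f(x^*)\big)\qquad\text{for all }k.$$

Proof: Part B can fail only if a given coordinate of a random unit vector has modulus below $\zeta$. The probability of this tends to zero with $\zeta$. Choose $\zeta$ first, and then apply Theorem 3.1. ∎

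**Remark 3.1** The range $p<2$ is optimal. We use the classical sharpness of the Chebyshev bound [12, Section 3.1]. For each $k$, there are a symmetric matrix $A'$ with spectrum in $[1/\kappa,1]$ and a unit vector $x'$ such that
$$\|\pi(A')x'\|_{A'}\ge r_*^k\|x'\|_{A'}$$
for every polynomial $\pi$ of degree at most $k$ with $\pi(0)=1$.

Take $A=\mathrm{diag}(1,A')$ and $x_0=(\zeta,\sqrt{1-\zeta^2}\,x')$. These data satisfy parts A and B. Every method with $x_k\in x_0+\mathrm{span}\{g_0,\dots,g_{k-1}\}$ then has $f_k/f_0\ge(1-\zeta^2)r_*^{2k}/\kappa$. So a bound $f_k\le Cr^{2k}f_0$ that is uniform in $k$ and $n$ requires $r\ge r_*>1-2/\sqrt\kappa$.

Our last result uses only the trial step of Algorithm 2.1, and Assumption 3.1 is no longer imposed.

**Theorem 3.2** Let $f$ be $C^2$ near a stationary point $x^*$. Suppose that $A=\nabla^2f(x^*)$ is positive definite, with condition number $\kappa>1$ and a simple largest eigenvalue $L$. Let $0<\omega<r<1$ satisfy

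$$\frac{(1+r)(1+\omega)}{(1-r)(1-\omega)}>\kappa. \tag{22}$$

Take $\delta=(1+r)/L$, $0<\gamma<(1-r)/2$ and any $M$. If $x_0-x^*\ne0$ is small enough and makes a small enough angle with the leading eigenspace, then every trial step is accepted, $f_k$ decreases strictly, $x_k\to x^*$, and
$$\frac{\|x_{k+1}-x^*\|}{\|x_k-x^*\|}\to r.$$
Every $r\in(r_*,1)$ is attained in this way, by taking $\omega=r_*$.

Proof: Normalize $x^*=0$ and $L=1$, and define $e$ and $\bar y$ as before. In this proof, $o(1)$ refers to $x_k\to0$. Taylor's formula gives
$$f(x_k+\delta K_ku_k)-f_k\le-\delta K_k^2\Big(\frac{1-r}2-o(1)\Big).$$
So near $0$ the trial step is accepted and decreases $f$.

Write $x_k=\bar x_k(e+y_k)$ and $u_k=\bar u_k(e+v_k)$ with $y_k,v_k\perp e$, and put $w_k=(y_k,v_k)$. For small $w_k$, and up to errors $O(\|w_k\|^2)+o(1)$, the step gives
$$\frac{\bar x_{k+1}}{\bar x_k}=-r,\qquad y_{k+1}=\frac{(1+r)v_k-y_k}r,\qquad \cos\psi_{k+1}=1.$$
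In particular the memory term is active, and $d_{k+1}$ is parallel to $h_{k+1}+\rho u_k/(1+\cos\psi_{k+1})$. With errors of the same order,
$$v_{k+1}=(1+\omega)Ay_{k+1}-\omega v_k.$$

On an eigenvalue $\lambda<1$, the linear part of the map $w_k\mapsto w_{k+1}$ has
$$\det=\frac\omega r,\qquad \mathrm{trace}=\frac{(1+r)(1+\omega)\lambda-1-r\omega}r.$$
Its eigenvalues lie in the open unit disc exactly when $\det<1$ and $|\mathrm{trace}|<1+\det$. These conditions read
$$\omega<r,\qquad \frac{(1-r)(1-\omega)}{(1+r)(1+\omega)}<\lambda<1,$$
and they hold by (22).

Choose a norm in which the linear part is a strict contraction. Then choose a small bound for $\|w\|$, and after it a small bound for $|\bar x|$. The resulting set is invariant, and $\bar x_k\to0$ geometrically in it. The $o(1)$ errors therefore vanish, so $w_k\to0$ and $|\bar x_{k+1}/\bar x_k|\to r$. The run starts in this set because $v_0=Ay_0+o(1)$.

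Finally, $(1+r_*)/(1-r_*)=\sqrt\kappa$, so (22) holds for $\omega=r_*<r$. ∎

For comparison, put $\mu=1$ and keep the same $\delta$. On a quadratic the algorithm is then gradient descent, which multiplies the lowest eigencomponent by more than $1-2/\kappa$ at each step. The acceleration in Theorem 3.2 is therefore due to the memory term (2).

## References

[1] Z. Rong, K. Su and B. Gao, A modified of nonmonotone spectral conjugate gradient method for unconstrained optimization, 2015.

[2] Y. Narushima and H. Yabe, Global convergence of a memory gradient method for unconstrained optimization, Computational Optimization and Applications 35, 2006, 325–346.

[3] J. Sun and J. Zhang, Global convergence of conjugate gradient methods without line search, Annals of Operations Research 103, 2001, 161–173.

[4] Z. Yu and D. Pu, A new nonmonotone line search technique for unconstrained optimization, Journal of Computational and Applied Mathematics 219, 2008, 134–144.

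[5] Z. Yu, J. Zang and J. Liu, A class of nonmonotone spectral memory gradient method, Journal of the Korean Mathematical Society 47, 2010, 63–70.

[6] Y.-H. Dai, On the nonmonotone line search, Journal of Optimization Theory and Applications 112, 2002, 315–330.

[7] B. T. Polyak, Some methods of speeding up the convergence of iteration methods, USSR Computational Mathematics and Mathematical Physics 4(5), 1964, 1–17.

[8] J. Moser and A. P. Veselov, Discrete versions of some classical integrable systems and factorization of matrix polynomials, Communications in Mathematical Physics 139, 1991, 217–243.

[9] S. Tabachnikov, Geometry and Billiards, American Mathematical Society, Providence, 2005.

[10] R. Markarian, E. Pujals and M. Sambarino, Pinball billiards with dominated splitting, Ergodic Theory and Dynamical Systems 30, 2010, 1757–1786.

[11] G. B. De Luca and E. Silverstein, Born-Infeld (BI) for AI: energy-conserving descent (ECD) for optimization, Proceedings of the 39th International Conference on Machine Learning, 2022.

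[12] A. Greenbaum, Iterative Methods for Solving Linear Systems, SIAM, Philadelphia, 1997.
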